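\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Cost of Removing Layers in Sobolev Distillation\\ of Wide Random Networks at Near-Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobolev Training fits a student network to both the values and the input derivatives of a teacher. We determine exactly how well this can work when the student has fewer layers than a wide random teacher. The teacher has $L$ hidden layers, Lipschitz activations, Gaussian weights and inputs, width and input dimension $N$, and between $N^\beta$ and $N$ outputs. Consider all students with $\ell<L$ hidden layers and width at most $N^{1+\delta}$, where $0<\delta<\beta/\ell^2$. They may use any weights, any locally Lipschitz activations and any skip connections. We prove that their least Sobolev loss converges, as $N\to\infty$ with $L$ fixed, to an explicit constant given by a branching process. An explicit student of width $LN$ attains it. A similar law holds for values alone, among students whose root-mean-square derivative is at most a small power of $N$. Letting $L$ grow after $N$, we find how much depth such students need in order to match derivatives. A He-initialised ReLU teacher needs $\Theta(\log L)$ layers, a centred ReLU teacher needs about $0.907L$, and a teacher with a centred even activation needs all $L$.
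\end{abstract}

\section{Introduction}

A neural network is often trained to imitate another one. A common aim is to obtain a shallower model, since layers have to be evaluated in sequence while the units of one layer can be evaluated in parallel. Whether a deep teacher really needs its depth is a long-standing question about this practice~\cite{ba}.

Czarnecki, Osindero, Jaderberg, Swirszcz and Pascanu~\cite{sobolev} proposed to match the teacher's derivatives along with its values, and used this method, Sobolev Training, to distill policies into smaller networks with fewer layers. Extending a theorem of Hornik~\cite{hornik}, they showed that one hidden ReLU layer can approximate a function and its first derivatives together. That result places no limit on the width. It leaves open how much of the Sobolev loss can be removed by a shallower student whose width is comparable to the teacher's.

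We answer this for random teachers. The teacher decomposes into asymptotically orthogonal components indexed by trees. A student with $\ell$ hidden layers and linear width can reproduce the components whose trees fork at most $\ell$ times along any path. Our main result is that no such student, even a polynomially wider one, can correlate with any other component. The two bounds meet and give the optimal error exactly.

Earlier results on the power of depth mostly concern specially constructed targets. Eldan and Shamir~\cite{eldan} separate one hidden layer from two, Telgarsky~\cite{telgarsky} separates widely differing depths, and Safran~\cite{safran} proves an exponential $L^2$ depth hierarchy for ReLU networks. Ren, Wang and Lee~\cite{ren} separate constant from logarithmic depth under bounds on the weights and on two derivatives of the activations. Several of these results tolerate far wider students than ours, but they do not identify the best error at each depth. For random networks, approximation by low-degree polynomials is known~\cite{dsv}, so only a polynomial gap in width can be expected. Vardi et al.~\cite{vardi} show that strong $L^2$ lower bounds for well-behaved targets would resolve open problems on threshold circuits. Our lower bounds constrain the student's derivative, so their reductions do not apply. Existing analyses of Sobolev Training treat optimisation of wide shallow networks~\cite{cocola} and generalisation of random features~\cite{fisher}, and derivative matching has been used to compress width~\cite{wang}.

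Several of our ingredients have known sources. The Hermite description of random networks is due to Daniely, Frostig and Singer~\cite{dfs}, and Liang and Tran-Bach~\cite{liang} interpreted it as a branching process. Orthogonal tree expansions are used for iterative algorithms in~\cite{mw,jp}. Counting dimensions of tensor powers is the method of Shoup and Smolensky~\cite{ss} and Raz~\cite{raz} for arithmetic circuits, and we make it robust with the argument behind Welch's bound~\cite{welch}. We also use Gaussian conditioning and laws of large numbers as in~\cite{bolthausen,yang}. Our optimal student resembles the fixed-point iterations used to evaluate layers in parallel~\cite{song}.

This paper makes three contributions.
(\textbf{1}): We prove an exact formula for the least Sobolev loss at every depth, for wide random teachers under Gaussian inputs and students of near-linear width.
(\textbf{2}): We construct an asymptotically optimal student directly from the teacher's weights.
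(\textbf{3}): We evaluate the formula for standard activations, where the necessary depth ranges from $\Theta(\log L)$ to $L$.

\section{Sobolev Distillation}
\label{sec:model}

Throughout, $Z$ is a standard Gaussian variable and $\nabla$ is the Jacobian with respect to the input. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product.

\paragraph{Teachers.} Fix $L\ge2$, $\beta\in(0,1]$, and non-constant Lipschitz functions $\sigma_1,\dots,\sigma_L$ with $\E\sigma_j(Z)^2=1$. Let $N^\beta\le n\le N$. The matrices $W_1,\dots,W_L\in\R^{N\times N}$ and $W_{L+1}\in\R^{n\times N}$ have independent $\mathcal N(0,1/N)$ entries, and
\[
h_0=x,\qquad h_j=\sigma_j(W_jh_{j-1}),\qquad f(x)=W_{L+1}h_L .
\]
Scalar functions and the product $\odot$ act entrywise. He initialisation of a ReLU network corresponds to $\sigma_j(t)=\sqrt2\max(t,0)$.

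\paragraph{Students.} A \emph{student} with $\ell$ hidden layers and width $w$ is a map $m:\R^N\to\R^n$ of the following form. Each hidden layer has at most $w$ pre-activations, which are affine functions of $x$ and of all units in earlier layers. They are divided into disjoint groups. Each group feeds one unit, which may be any locally Lipschitz real function of that group. The output is an affine function of $x$ and of all units.

Groups of size one give ordinary neurons, and larger groups give product, gated and maxout units. There is no bound on the weights. The whole student may depend on the teacher's weights in any way.

\paragraph{Loss.} For $x\sim\mathcal N(0,I_N)$ and a fixed $\alpha\ge0$, let
\[
\mathcal L_\alpha(m)=\frac1n\,\E_x\Big[\alpha\,|f(x)-m(x)|^2+\|\nabla f(x)-\nabla m(x)\|^2\Big].
\]
The second term is the expected squared error of the Jacobian projected on a uniformly random unit vector of $\R^n$. So $\mathcal L_\alpha$ is the population objective of first-order stochastic Sobolev Training~\cite{sobolev} with squared losses.

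\section{Theory and motivation}
\label{sec:theory}

Let $\He_k$ be the Hermite polynomials, normalised by $\E\,\He_k(Z)^2=1$. Write
\[
\sigma_j=\sum_{k\ge0}a_{j,k}\He_k,\qquad \ph_j(s)=\sum_{k\ge0}a_{j,k}^2s^k .
\]
Then $\ph_j(1)=1$ and $\ph_j'(1)=\E\sigma_j'(Z)^2<\infty$.

Grow a random tree $\mathcal T$ from a root at level $L$. Each vertex at level $j\ge1$ independently has $k$ children, at level $j-1$, with probability $a_{j,k}^2$. We call the vertices at level $0$ \emph{leaves}. A vertex is \emph{live} if its subtree contains a leaf, and \emph{dead} otherwise. A \emph{fork} is a vertex with at least two live children. Define
\[
K=\text{the number of leaves},\qquad H=\text{the largest number of forks on a path from the root to a leaf},
\]
with $H=-1$ if $K=0$. The optimal loss is a function of these two variables. Proofs are in the Supplementary Materials.

\begin{thm}
\label{thm:main}
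In the setting of Section~\ref{sec:model}, fix $1\le\ell<L$, $0<\delta<\beta/\ell^2$ and $\vep>0$, and put
\[
\Delta_\alpha=\E\big[(\alpha+K)\,\mathbf 1\{H>\ell\}\big].
\]
With probability tending to one over the teacher as $N\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] Every student with $\ell$ hidden layers and width $N^{1+\delta}$ has $\mathcal L_\alpha(m)\ge\Delta_\alpha-\vep$.
\item[(b)] The student $m^*$ defined in~\eqref{eq:student} has $\ell$ hidden layers, width $LN$, and $\mathcal L_\alpha(m^*)\le\Delta_\alpha+\vep$.
\item[(c)] Some ReLU network without skip connections has $\ell$ hidden layers, width $CN$, and loss at most $\Delta_\alpha+\vep$. Here $C$ does not depend on $N$.
\end{enumerate}
\end{thm}

Thus widening the student from $LN$ to $N^{1+\delta}$ gains nothing in the limit. For values alone the same student is optimal, provided its competitors do not have very large derivatives.

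\begin{thm}
\label{thm:values}
In the same setting, fix $1\le\ell<L$ and $\vep,\gamma,\delta>0$ with $4\gamma+\ell\delta<\beta/\ell$. With probability tending to one, every student with $\ell$ hidden layers, width $N^{1+\delta}$ and $\frac1n\E_x\|\nabla m\|^2\le N^{2\gamma}$ satisfies
\[
\tfrac1n\E_x|f-m|^2\ge\Prob(H>\ell)-\vep .
\]
With probability tending to one, $m^*$ meets these constraints and has error at most $\Prob(H>\ell)+\vep$.
\end{thm}

Both limits are easy to compute. For the tree grown from level $j$, let $Q_{j,i}=\Prob(H\le i)$ and $P_{j,i}=\E[K\mathbf 1\{H\le i\}]$. Then $\Delta_\alpha=\alpha(1-Q_{L,\ell})+P_{L,L}-P_{L,\ell}$.

\begin{prop}
\label{prop:rec}
We have $Q_{0,-1}=0$, $Q_{j,-1}=\ph_j(Q_{j-1,-1})$ and $P_{j,-1}=0$. For $i\ge0$ we have $Q_{0,i}=P_{0,i}=1$ and
\begin{align*}
Q_{j,i}&=\ph_j(Q_{j-1,i-1})+\ph_j'(Q_{j-1,-1})\,(Q_{j-1,i}-Q_{j-1,i-1}),\\
P_{j,i}&=\ph_j'(Q_{j-1,i-1})\,P_{j-1,i-1}+\ph_j'(Q_{j-1,-1})\,(P_{j-1,i}-P_{j-1,i-1}).
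\end{align*}
\end{prop}

The optimal student keeps an estimate of every teacher layer and refines all of them once per hidden layer. Define smoothed activations $\sigma_{j,i}(t)=\E\sigma_j\big(t+\sqrt{1-Q_{j-1,i}}\,Z\big)$. Let $h_0^{(-1)}=0$, let $h_0^{(i)}=x$ for $i\ge0$, and write $z_j^{(i)}=W_jh_{j-1}^{(i)}$. Set
\begin{equation}
\label{eq:student}
\begin{aligned}
h_j^{(-1)}&=\sigma_{j,-1}\big(z_j^{(-1)}\big),\\
h_j^{(i)}&=\sigma_{j,i-1}\big(z_j^{(i-1)}\big)+\sigma_{j,-1}'\big(z_j^{(-1)}\big)\odot\big(z_j^{(i)}-z_j^{(i-1)}\big)\qquad(i\ge0),\\
m^*&=W_{L+1}h_L^{(\ell)} .
\end{aligned}
\end{equation}
The vectors with index $-1$ do not depend on $x$, and those with index $0$ are affine in $x$. Hidden layer $i\ge1$ consists of the $LN$ units $\sigma_{j,i-1}(z_j^{(i-1)})$, $1\le j\le L$. Everything else in round $i$ is affine.

The lower bound rests on a simple property of Jacobians. The Jacobian of a student is a fixed function of $\ell$ vectors of local slopes, and is affine in each of them. This remains true however complicated the dependence of the slopes on $x$ may be. On the teacher's side, integrating by parts at the deepest leaf of a tree produces a product of weight matrices and diagonal matrices, $H$ of which have mean zero. If $H>\ell$, high tensor powers of this product spread over more dimensions than tensor powers of the student's Jacobians can span.

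Some polynomial limit on the width is necessary.

\begin{prop}
\label{prop:wide}
In the same setting, fix $1\le\ell<L$.
\begin{enumerate}
\item[(a)] For every $\vep>0$ there is a constant $D$ such that, with probability tending to one, a student with one hidden layer and width $N^D$ has loss at most $\vep$.
\item[(b)] If $a_{j,1}a_{j,2}\ne0$ for all $j$, as for ReLU, there are students with $\ell$ hidden layers and width $3N^2$ whose loss converges in probability to a number smaller than $\Delta_\alpha$.
\end{enumerate}
\end{prop}

In particular, the range $\delta<1$ in Theorem~\ref{thm:main} for $\ell=1$ and $n=N$ cannot be extended past $1$.

\section{Results for Specific Teachers}

We now use one activation $\sigma$ in every layer, and study the optimal relative errors
\[
e_{\rm val}(L,\ell)=\Prob(H>\ell),\qquad e_{\rm grad}(L,\ell)=\frac{\E[K\mathbf 1\{H>\ell\}]}{\E K}.
\]
These are the limits as $N\to\infty$ for the student classes of Theorems~\ref{thm:values} and~\ref{thm:main}, respectively. Limits in $L$ are taken afterwards.

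\subsection{Standard ReLU Teachers}

For He initialisation, $\ph(0)=1/\pi$ and $\ph'(s)=1-\arccos(s)/\pi$~\cite{cho,dfs}. Proposition~\ref{prop:rec} gives, for example,
\[
e_{\rm grad}(2,1)=\frac{\arccos(1/\pi)+\arccos(1/2+1/\pi)}{2\pi}\approx0.296 .
\]
So passing from two hidden layers to one loses $29.6\%$ of the squared norm of the Jacobian. Very deep teachers of this kind, however, are highly compressible.

\begin{cor}
\label{cor:he}
Let $\sigma(t)=\sqrt2\max(t,0)$ and $L\to\infty$. Then $e_{\rm grad}\to1$ if $\ell\le(3-\vep)\ln L$ for a fixed $\vep>0$, and $e_{\rm grad}\to0$ if $\ell\ge10\ln L$. For every $\ell$, $e_{\rm val}=O(L^{-2})$.
\end{cor}

The values of such a teacher are dominated by a constant vector. A loss on values therefore hardly distinguishes between depths, while the derivative loss does.

\subsection{Centred Teachers}

Subtracting the mean of the activation changes the answer from logarithmic to linear.

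\begin{cor}
\label{cor:centred}
Suppose $\sigma$ is not linear, $\E\sigma(Z)=0$ and $\sum_{k\ge1} a_k^2\,k\ln k<\infty$. Put
\[
v=\inf_{\theta>0}\frac1\theta\ln\Big((\E\sigma'(Z))^2+e^\theta\Var\sigma'(Z)\Big).
\]
Let $L\to\infty$ with $\ell/L\to\rho$. Then $e_{\rm val}$ and $e_{\rm grad}$ both tend to $1$ if $\rho<v$, and both tend to $0$ if $\rho>v$. Moreover $v\le1$, with equality exactly when $\Var\sigma'(Z)\ge1$.
\end{cor}

For the centred and normalised ReLU, $(\E\sigma')^2=\Var\sigma'=\pi/(2\pi-2)$. Then $v\approx0.907$ is the root in $(\frac12,1)$ of $-v\ln v-(1-v)\ln(1-v)=\ln(2-2/\pi)$. Nine per cent of the layers can be removed at vanishing cost, while removing ten per cent loses almost everything.

\subsection{Even Activations}

If $\sigma$ is centred and even, then $a_0=a_1=0$. Every vertex above level $0$ is a fork, so $H=L$ and $e_{\rm val}=e_{\rm grad}=1$ for all $\ell<L$. After the removal of a single layer, no student in our classes does asymptotically better than the zero function. An example is $\sigma(t)=(|t|-\sqrt{2/\pi})/\sqrt{1-2/\pi}$, for which the teacher is a ReLU network of width $2N$.

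\section{Discussion and Conclusion}

For wide random teachers and students of near-linear width, the trade-off between depth and Sobolev loss has an exact answer. One explicit construction is optimal for every weighting of values against derivatives, and no choice of weights or activations improves on it.

The results concern approximation, and do not say whether training finds the optimal student. They assume an untrained teacher, Gaussian inputs and polynomially many outputs. Lemma~\ref{lem:jac} below needs none of these assumptions, so it may be useful for trained teachers. Two further questions remain open. The first is whether, for $n=N$, Theorem~\ref{thm:main} holds up to width $N^{2-\vep}$ at every depth. The second is whether the derivative bound in Theorem~\ref{thm:values} can be removed.

\newpage
\section*{Supplementary Materials}
\setcounter{section}{0}

\section{Proofs}

Constants $C$ do not depend on $N$, on $n$ or on the student. The symbol $\E_x$ averages over all input variables with the weights fixed. The norm $\|\cdot\|_p$ is the $L^p$ norm over all randomness. We use three standard facts.

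\begin{itemize}
\item[(G1)] Let $\Pi_k$ be the projection on the $k$th Hermite chaos. A locally Lipschitz $g$ with $\E_x\|\nabla g\|^2<\infty$ is square integrable, obeys Gaussian integration by parts, and has $\E_x\|\nabla g\|^2=\sum_kk\,\E_x|\Pi_kg|^2$. If $x,x'$ have correlation $s$, then $\E_x\ip{g(x)}{g(x')}=\sum_ks^k\E_x|\Pi_kg|^2$. Conditional expectation given linear functions of a Gaussian vector preserves each chaos~\cite{janson}.
\item[(G2)] For a locally Lipschitz real function $F$ of a standard Gaussian vector and $p\ge2$, we have $\|F-\E F\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p$ with an absolute constant~\cite{pisier}.
\item[(G3)] We have $\E\|W_j\|_\op\le2$. By (G2), $\|W_j\|_\op$ is therefore bounded in $L^p$, uniformly for $p\le CN$.
\end{itemize}

\medskip\noindent\textbf{Proposition~\ref{prop:rec}} (the recursion).

\begin{proof}
Let $G_{j,i}(s)=\E[s^K\mathbf 1\{H\le i\}]$ for the tree grown from level $j$. The root is dead exactly when all its children are, so $Q_{j,-1}=\ph_j(Q_{j-1,-1})$. For $i\ge0$, the event $H\le i$ splits into two disjoint cases. Either every child's subtree has $H\le i-1$, or one has $H=i$ and all the others are dead. Hence
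\[
G_{j,i}=\ph_j(G_{j-1,i-1})+\ph_j'(Q_{j-1,-1})\,(G_{j-1,i}-G_{j-1,i-1}).
\]
Take the value and the left derivative at $s=1$.
\end{proof}

Note that $Q_{j,i}=1$ for $i\ge j$. Also $Q_{j,-1}<1$, because no activation is constant.

\medskip\noindent\textbf{Theorems~\ref{thm:main} and~\ref{thm:values}} (the optimal errors). We need five lemmas. The first contains the only structural fact about students that the lower bounds use.

\begin{lem}
\label{lem:jac}
Let $m$ be a fixed student with $\ell$ hidden layers and width $w$, and let $x$ have a density. Let $V$ be a bounded random $n\times N$ matrix, which may depend on $x$, and let $V'$ be an independent copy of $V$. For every integer $r\ge1$,
\[
\E|\ip{\nabla m(x)}{V}|\le\big(e(1+w/r)\big)^{\ell/4}\,\big(\E\ip{V}{V'}^{2r}\big)^{1/(4r)}\,\big(\E\|\nabla m(x)\|^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
By Rademacher's theorem, all pre-activations and units are differentiable at almost every $x$. Consider a unit $\psi(u(x))$ at such a point. Since $\psi$ is locally Lipschitz, the unit has derivative zero along every direction in the kernel of $\nabla u(x)$. Its gradient is therefore a linear combination $\sum_is_i\nabla u_i(x)$ over its group.

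Collect the coefficients of layer $j$ in $s^j\in\R^w$. Induction over the layers gives $\nabla m(x)=\Phi(s^1,\dots,s^\ell)$, where $\Phi$ does not depend on $x$ and is affine in each $s^j$ separately. The map $\Phi^{\otimes r}$ has degree at most $r$ in each $s^j$. Its values thus lie in a subspace of dimension
\[
d_r\le\binom{w+r}{r}^{\ell}\le\big(e(1+w/r)\big)^{r\ell}.
\]
Let $E$ be the orthogonal projection on that subspace. Almost surely,
\[
|\ip{\nabla m}{V}|^r=|\ip{(\nabla m)^{\otimes r}}{EV^{\otimes r}}|\le\|\nabla m\|^r\,\|EV^{\otimes r}\| .
\]
Let $S$ be the second moment operator of $V^{\otimes r}$. Then $\|S\|^2=\E\ip{V}{V'}^{2r}$ and
\[
\E\|EV^{\otimes r}\|^2=\tr(ES)\le\sqrt{d_r}\,\|S\|.
\]
The Cauchy--Schwarz and Jensen inequalities now give $\E|\ip{\nabla m}{V}|\le(\E\|\nabla m\|^2)^{1/2}(\sqrt{d_r}\|S\|)^{1/(2r)}$.
\end{proof}

Next is a law of large numbers for one random layer.

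\begin{lem}
\label{lem:lln}
Let $W$ be an $N'\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $N\ge N'\to\infty$. Let $g^1,\dots,g^k\in\R^N$ and $A,B\in\R^{N\times N}$ be jointly independent of $W$, with $k$ fixed. Suppose that $\ip{g^a}{g^b}/N\to\Sigma_{ab}$ and $\ip AB/N\to\kappa$ in probability, and that $|g^a|^2/N$, $\|A\|_\op$ and $\|B\|_\op$ are bounded in every $L^p$. Let $Y\sim\mathcal N(0,\Sigma)$. The following limits hold in every $L^p$, $p<\infty$.
\begin{enumerate}
\item[(a)] If $\psi$ is continuous and polynomially bounded, $\frac1{N'}\sum_i\psi\big((Wg^1)_i,\dots,(Wg^k)_i\big)\to\E\psi(Y)$.
\item[(b)] Let $\psi,\chi$ be bounded Borel functions on $\R$. Assume that $\psi$ is continuous at $0$ if $\Sigma_{aa}=0$, and that $\chi$ is continuous at $0$ if $\Sigma_{bb}=0$. Then
\[
\tfrac1{N'}\big\langle\diag(\psi(Wg^a))WA,\ \diag(\chi(Wg^b))WB\big\rangle\to\kappa\,\E\psi(Y_a)\chi(Y_b).
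\]
\end{enumerate}
\end{lem}

\begin{proof}
All the quantities are bounded in every $L^p$, so convergence in probability suffices. Condition on the $g^a$, $A$ and $B$. Each quantity is then an average of i.i.d.\ terms, one per row $u^\top$ of $W$. By Chebyshev's inequality it is enough to find the limit of the conditional mean. In (a), this mean is a continuous function of the Gram matrix of the $g^a/\sqrt N$.

In (b), suppose first that $\psi$ and $\chi$ are continuous. One term is $\psi(u^\top g^a)\chi(u^\top g^b)\,u^\top AB^\top u$. Let $E$ project on the span of $g^1,\dots,g^k$. Since $\E|Eu|^2\le k/N$, replacing $u$ by $(I-E)u$ in the quadratic form changes the mean by $O(\|A\|_\op\|B\|_\op/\sqrt N)$. The new form is independent of $\psi(u^\top g^a)\chi(u^\top g^b)$, and its mean is $\ip AB/N+O(\|A\|_\op\|B\|_\op/N)$. This gives the limit.

For general $\psi$, choose a continuous $\tilde\psi$ with the same bound and with $\E(\psi-\tilde\psi)^2(Y_a)$ arbitrarily small. Under our assumption, $s\mapsto\E(\psi-\tilde\psi)^2(\sqrt sZ)$ is continuous at $s=\Sigma_{aa}$. By Cauchy--Schwarz, replacing $\psi$ by $\tilde\psi$ has an arbitrarily small effect in the limit. The same applies to $\chi$.
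\end{proof}

The last approximation also shows that $\E\psi(Y_a)\chi(Y_b)$ is continuous in the covariance at $\Sigma$.

We now define the components of the teacher. Trees are unordered. There is one tree of level $0$, the leaf, and a tree $\tau$ of level $j\ge1$ is a finite multiset of trees $\rho$ of level $j-1$, with multiplicities $\mu_\rho$. Define vectors by
\[
g_{\rm leaf}=x,\qquad y_\tau=W_{j+1}g_\tau\ \ \text{for $\tau$ of level $j$},\qquad g_\tau=\bigodot_\rho\He_{\mu_\rho}(y_\rho).
\]
The empty product is the all-ones vector. By induction, $y_\tau$ is a polynomial in $x$ of degree at most $K(\tau)$. Write $\bar y_\tau=\Pi_{K(\tau)}y_\tau$.

\begin{lem}
\label{lem:trees}
There are numbers $c_\tau$ with $c_\tau^2=\Prob(\mathcal T=\tau)$ such that, for fixed trees $\tau,\tau'$ of level $L$, in probability,
\[
\tfrac1n\E_x|y_\tau-\bar y_\tau|^2\to0,\qquad\tfrac1n\E_x\ip{\bar y_\tau}{\bar y_{\tau'}}\to\mathbf 1\{\tau=\tau'\},\qquad\tfrac1n\E_x\ip f{\bar y_\tau}\to c_\tau .
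\]
\end{lem}

\begin{proof}
Set $c_{\rm leaf}=1$. For $\tau$ of level $j$ with $k=\sum_\rho\mu_\rho$ children, set
\[
c_\tau=a_{j,k}\Big(\frac{k!}{\prod_\rho\mu_\rho!}\Big)^{1/2}\prod_\rho c_\rho^{\mu_\rho}.
\]
By the multinomial formula, $c_\tau^2$ is the probability of $\tau$.

Let $x,x'$ have correlation $s\in\{\frac12,1\}$. We claim that for trees of level $j$, in every $L^p$,
\[
\tfrac1N\ip{g_\tau(x)}{g_{\tau'}(x')}\to s^{K(\tau)}\mathbf 1\{\tau=\tau'\},\qquad\tfrac1N\ip{h_j(x)}{g_\tau(x)}\to c_\tau,\qquad\tfrac1N|h_j(x)|^2\to1 .
\]
This is clear for $j=0$. For the inductive step apply Lemma~\ref{lem:lln}(a). The limiting Gaussian pairs $(Y_\rho,Y'_\rho)$ are independent for different $\rho$, with unit variances and correlation $s^{K(\rho)}$. The first limit follows from Hermite orthogonality and $K(\tau)=\sum_\rho\mu_\rho K(\rho)$.

The variable $Z$ corresponding to $W_jh_{j-1}$ is standard, which gives the third limit, and $\E ZY_\rho=c_\rho$. Comparing coefficients in
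\[
\E\Big[e^{tZ-t^2/2}\prod_\rho e^{t_\rho Y_\rho-t_\rho^2/2}\Big]=\exp\Big(t\sum_\rho t_\rho c_\rho\Big)
\]
shows that $\E[\sigma_j(Z)\prod_\rho\He_{\mu_\rho}(Y_\rho)]=c_\tau$. This is the second limit.

One more application of Lemma~\ref{lem:lln}(a), with $N'=n$, transfers the limits to $y_\tau$ and $f$. They hold in $L^1$, so they also hold after applying $\E_x$. With $K=K(\tau)$ and $s=\frac12$, (G1) then gives
\[
\sum_{k<K}(2^{-k}-2^{-K})\,\tfrac1n\E_x|\Pi_ky_\tau|^2=\tfrac1n\E_x\ip{y_\tau(x)}{y_\tau(x')}-2^{-K}\tfrac1n\E_x|y_\tau|^2\to0 .
\]
This is the first assertion. It allows us to replace $y_\tau$ by $\bar y_\tau$ in the other two.
\end{proof}

The next lemma is the main step.

\begin{lem}
\label{lem:key}
Fix $\ell\ge1$, $\eta>0$ and a tree $\tau$ of level $L$ with $H(\tau)>\ell$. There is a variable $\xi\ge0$, depending only on the teacher's weights and with $\E\xi\le C$, such that every student with $\ell$ hidden layers, width $w\ge N$ and $\E_x\|\nabla m\|^2<\infty$ satisfies
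\[
\tfrac1n|\E_x\ip m{\bar y_\tau}|\le\xi\,N^{\eta}\,(w/N)^{\ell/4}\,n^{-1/(4\ell)}\,\big(\tfrac1n\E_x\|\nabla m\|^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: integration by parts at a deepest leaf.}
Let $K=K(\tau)$. Attach independent standard Gaussian vectors $x_1,\dots,x_K$ to the leaves, with $x_1$ at a leaf whose path to the root contains at least $\ell+1$ forks. For a leaf $v$, let $u_v$ be its Gaussian vector. For a live vertex $v$ of level $j\ge1$, whose children's subtrees have multiplicities $\mu_\rho$, let
\begin{equation}
\label{eq:multilinear}
u_v=\Big(\prod_{\rho\text{ live}}\mu_\rho!\Big)^{-1/2}\ \bigodot_{\rho\text{ dead}}\He_{\mu_\rho}(y_\rho)\ \odot\bigodot_{v'\text{ live child of }v}W_ju_{v'} .
\end{equation}
The dead factors do not depend on the inputs, so $T(x_1,\dots,x_K)=W_{L+1}u_{\rm root}$ is multilinear. Since $\He_\mu(t)$ has leading term $t^\mu/\sqrt{\mu!}$, induction shows that $T(x,\dots,x)$ is the homogeneous part of $y_\tau(x)$ of degree $K$.

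Put $x=K^{-1/2}\sum_ix_i$. The function $T(x_1,\dots,x_K)$ lies in the $K$th chaos, and hence so does its conditional expectation given $x$. Each $x_i-x/\sqrt K$ is independent of $x$, so that conditional expectation has leading part $K^{-K/2}T(x,\dots,x)$. It therefore equals $K^{-K/2}\bar y_\tau(x)$.

Let $v_0,\dots,v_L$ be the path from the first leaf to the root. Then $T=Vx_1$, where
\[
V=W_{L+1}\diag(d_L)W_L\cdots\diag(d_1)W_1
\]
and $d_j$ is the product~\eqref{eq:multilinear} for $v_j$ with the factor of $v_{j-1}$ omitted. The matrix $V$ does not involve $x_1$. Integration by parts in $x_1$ gives
\begin{equation}
\label{eq:ibp}
\E_x\ip m{\bar y_\tau}=K^{K/2}\,\E_x\ip{m(x)}{Vx_1}=K^{(K-1)/2}\,\E_x\ip{\nabla m(x)}V .
\end{equation}

\emph{Step 2: clipping.}
Let $M=N^{\eta'}$ for a small $\eta'>0$. Recompute the $d_j$, clipping all entries to $[-M,M]$ after each multiplication by a weight matrix. Call the results $\hat d_j$, and let $\hat V$ be $V$ with $\hat d_j$ in place of $d_j$.

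Before clipping, an entry of any $W_ju$ in this computation is conditionally Gaussian with variance $|u|^2/N$. By induction, all its moments are bounded uniformly in $N$. The probability that any clipping occurs is therefore $O(N^{-A})$ for every $A$. Both $\|V\|$ and $\|\hat V\|$ have fourth moments polynomial in $N$. Cauchy--Schwarz gives
\begin{equation}
\label{eq:clip}
\E\|V-\hat V\|^2\le C .
\end{equation}

Write $\Lambda$ for any factor of the form $CM^{C_0}$, where $C_0$ depends only on $\tau$ and $L$. Let $\omega=\prod_j(1+\|W_j\|_\op)$. The entries of $\hat d_j$ are bounded by $\Lambda$, and $\hat d_j$ is a $\Lambda\omega$-Lipschitz function of $(x_2,\dots,x_K)$. If $v_j$ is a fork, then $\hat d_j$ is odd in one of these variables, because clipping is odd. In that case $\E_x\hat d_j=0$.

Let $\hat d_j'$ and $\hat V'$ be computed with the same weights from independent copies of the leaves. Put $q_j=\ip{\hat d_j}{\hat d_j'}/N$. Always $|q_j|\le\Lambda$. At a fork, conditionally on the weights and the primed leaves, $q_j$ has mean zero and Lipschitz constant $\Lambda\omega/\sqrt N$. By (G2) and (G3), $\|q_j\|_p\le\Lambda\sqrt{p/N}$ for $2\le p\le CN$. H\"older's inequality over $\ell+1$ forks yields
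\begin{equation}
\label{eq:q}
\|q_1\cdots q_L\|_p\le\Lambda\,(p/N)^{(\ell+1)/2}\qquad(2\le p\le2N).
\end{equation}

\emph{Step 3: the overlap of $\hat V$ and $\hat V'$.}
For $j\le L$, let $E_j$ project on the span of the boundedly many vectors to which $W_j$ is applied in computing all the $\hat d_i$ and $\hat d_i'$. Let $\mathcal G_j$ be generated by both sets of leaves and by $W_1E_1,\dots,W_jE_j$. Then $E_j$ is $\mathcal G_{j-1}$-measurable, and all $\hat d_i,\hat d_i'$ are $\mathcal G_L$-measurable. With independent copies $W_j^\circ$ of the weights, define
\[
\tilde W_j=W_j(I-E_j)+W_j^\circ E_j\quad(j\le L),\qquad\tilde W_{L+1}=W_{L+1}.
\]
Condition on the leaves and on all matrices with index below $j$. Then $\tilde W_j$ has the law of $W_j$ and is independent of $W_jE_j$, whose law depends only on $E_j$. By induction on $j$, the $\tilde W_j$ are independent Gaussian matrices that are jointly independent of $\mathcal G_L$.

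The overlap $\ip{\hat V}{\hat V'}=\tr(\hat V^\top\hat V')$ is the trace of a product that contains each weight matrix twice. Let $F$ be the same trace with $\tilde W_j$ in place of $W_j$. Each $W_j-\tilde W_j$ has bounded rank, and a trace is at most the rank times the operator norm. Replacing one factor at a time and using (G3), we get $\|\ip{\hat V}{\hat V'}-F\|_p\le\Lambda$ for $p\le2N$.

Now condition on $\mathcal G_L$. We have $\E\tilde W_{L+1}^\top\tilde W_{L+1}=(n/N)I$, and $\E\tilde W_j^\top A\tilde W_j=(\tr A/N)I$ for fixed $A$ and $j\le L$. Hence
\[
\E[F\mid\mathcal G_L]=n\,q_1\cdots q_L .
\]
The gradient of $F$ with respect to the standard Gaussian matrix $\sqrt N\tilde W_j$ is $N^{-1/2}$ times a sum of two products of the remaining factors. Each product contains a copy of $\tilde W_{L+1}$ and so has rank at most $n$. The whole gradient thus has norm at most $\Lambda\sqrt{n/N}\prod_j(1+\|\tilde W_j\|_\op)^2$. Combining (G2), (G3) and~\eqref{eq:q},
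\[
\|\ip{\hat V}{\hat V'}\|_p\le\Lambda\Big(n\,(p/N)^{(\ell+1)/2}+\sqrt{pn/N}+1\Big)\qquad(2\le p\le2N).
\]

\emph{Step 4: the choice of $r$.}
Let $r=\lceil Nn^{-1/\ell}\rceil$ and $p=2r$. Since $1\le n\le N$, we have $r\le N$ and $r\le2Nn^{-1/\ell}$. Each of the three terms above is then $O(n^{1/2-1/(2\ell)})$. The variable $X=(\E_x\ip{\hat V}{\hat V'}^{2r})^{1/(2r)}$ depends only on the weights, and by Jensen's inequality
\[
\E X\le\Lambda\,n^{1/2-1/(2\ell)} .
\]
Also $1+w/r\le2(w/N)n^{1/\ell}$. Apply Lemma~\ref{lem:jac} to $\hat V$ with the weights fixed. By~\eqref{eq:ibp},
\[
\tfrac1n|\E_x\ip m{\bar y_\tau}|\le C\Big((w/N)^{\ell/4}n^{-1/4}X^{1/2}+n^{-1/2}\big(\E_x\|V-\hat V\|^2\big)^{1/2}\Big)\big(\tfrac1n\E_x\|\nabla m\|^2\big)^{1/2}.
\]
Choose $\eta'$ so small that $\Lambda\le CN^{2\eta}$. The lemma holds with
\[
\xi=C\Big(N^{-\eta}n^{-1/4+1/(4\ell)}X^{1/2}+\big(\E_x\|V-\hat V\|^2\big)^{1/2}\Big),
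\]
and $\E\xi\le C$ follows from the bound on $\E X$ and from~\eqref{eq:clip}.
\end{proof}

The last lemma evaluates the student~\eqref{eq:student}. For $i\ge j$ we have $Q_{j-1,i-1}=1$, so induction on $j$ gives $h_j^{(i)}=h_j$. In particular $f=W_{L+1}h_L^{(L)}$.

\begin{lem}
\label{lem:student}
For $0\le j\le L$ and $-1\le i\le i'\le L$, in every $L^p$,
\[
\tfrac1N\ip{h_j^{(i)}}{h_j^{(i')}}\to Q_{j,i},\qquad\tfrac1N\ip{\nabla h_j^{(i)}}{\nabla h_j^{(i')}}\to P_{j,i}.
\]
Consequently, in probability, $\frac1n\E_x|f|^2\to1$, $\frac1n\E_x\|\nabla f\|^2\to\E K$, $\frac1n\E_x\|\nabla m^*\|^2\to P_{L,\ell}$, and
\[
\tfrac1n\E_x|f-m^*|^2\to\Prob(H>\ell),\qquad\tfrac1n\E_x\|\nabla f-\nabla m^*\|^2\to\E[K\mathbf 1\{H>\ell\}].
\]
\end{lem}

\begin{proof}
The case $j=0$ is clear. For the inductive step, abbreviate $Q_i=Q_{j-1,i}$, $P_i=P_{j-1,i}$ and $\ph=\ph_j$. In Lemma~\ref{lem:lln}, the vectors $z_j^{(i)}$ correspond to Gaussian variables $Z_i$ with $\E Z_iZ_{i'}=Q_{\min(i,i')}$. These have independent increments, and $Z_L$ is standard. Thus $A_i=\sigma_{j,i}(Z_i)$ and $B_i=\sigma_{j,i}'(Z_i)$ are the conditional expectations of $\sigma_j(Z_L)$ and $\sigma_j'(Z_L)$ given $Z_{-1},\dots,Z_i$. Their Hermite expansions give
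\[
\E A_iA_{i'}=\ph(Q_i),\qquad\E B_iB_{i'}=\ph'(Q_i)\qquad(i\le i').
\]

The entries of $h_j^{(i)}$ correspond to $U_{-1}=A_{-1}$ and, for $i\ge0$, to $U_i=A_{i-1}+B_{-1}(Z_i-Z_{i-1})$. Clearly $\E U_{-1}U_{i'}=\ph(Q_{-1})=Q_{j,-1}$. For $i\ge0$, independence of increments and Proposition~\ref{prop:rec} give
\[
\E U_i^2=\ph(Q_{i-1})+\ph'(Q_{-1})(Q_i-Q_{i-1})=Q_{j,i}.
\]
For $i'>i\ge0$ we have $\E U_iU_{i'}=\E U_iA_{i'-1}=\E U_i\sigma_j(Z_L)$. Integration by parts in $Z_i-Z_{i-1}$ shows that this also equals $Q_{j,i}$.

For the Jacobians, $\nabla h_j^{(-1)}=0$, and for $i\ge0$ the chain rule gives, almost everywhere,
\[
\nabla h_j^{(i)}=\diag\big(\sigma_{j,i-1}'(z_j^{(i-1)})\big)W_j\nabla h_{j-1}^{(i-1)}+\diag\big(\sigma_{j,-1}'(z_j^{(-1)})\big)W_j\big(\nabla h_{j-1}^{(i)}-\nabla h_{j-1}^{(i-1)}\big).
\]
All these Jacobians have operator norms bounded in every $L^p$. If $Q_i=0$, then $\sigma_{j,i}'$ is smooth. So Lemma~\ref{lem:lln}(b) applies to each of the four terms of the inner product. By induction, the increments of $i\mapsto\nabla h_{j-1}^{(i)}$ are asymptotically orthogonal, with normalised squared norms $P_i-P_{i-1}$. Both for $i'=i$ and for $i'>i$, the limit is therefore
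\[
\ph'(Q_{i-1})P_{i-1}+\ph'(Q_{-1})(P_i-P_{i-1})=P_{j,i}.
\]
Finally, apply Lemma~\ref{lem:lln} to $W_{L+1}$ with $N'=n$, and take $\E_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Define the positive semidefinite form
\[
\mathcal E(g,g')=\tfrac1n\sum_k(\alpha+k)\,\E_x\ip{\Pi_kg}{\Pi_kg'},\qquad\mathcal E(g)=\mathcal E(g,g).
\]
By (G1), $\mathcal L_\alpha(m)=\mathcal E(f-m)$ whenever $\nabla m$ is square integrable.

Let $B=2\sqrt{\alpha+\E K}+1$. By Lemma~\ref{lem:student} and the triangle inequality, with probability tending to one every student with $\frac1n\E_x\|\nabla m\|^2>B^2$ has loss at least $\alpha+\E K\ge\Delta_\alpha$. It remains to treat the other students.

Choose a finite set $\mathcal S$ of trees with $H>\ell$ such that
\[
\Delta_{\mathcal S}:=\sum_{\tau\in\mathcal S}(\alpha+K(\tau))\,c_\tau^2\ge\Delta_\alpha-\vep/2,
\]
and put $R=\sum_{\tau\in\mathcal S}c_\tau\bar y_\tau$. Since $\mathcal E(f-m-R)\ge0$,
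\begin{equation}
\label{eq:dual}
\mathcal E(f-m)\ge2\mathcal E(f,R)-\mathcal E(R)-2\mathcal E(m,R).
\end{equation}
By Lemma~\ref{lem:trees}, $\mathcal E(f,R)$ and $\mathcal E(R)$ both tend to $\Delta_{\mathcal S}$. By Lemma~\ref{lem:key}, simultaneously for all remaining students,
\[
|\mathcal E(m,R)|\le\xi\,B\,N^{\eta+\ell\delta/4-\beta/(4\ell)},\qquad\E\xi\le C .
\]
The exponent is negative for small $\eta$, because $\delta<\beta/\ell^2$. Markov's inequality completes the proof of (a).

(b) This is Lemma~\ref{lem:student}.

(c) In the hidden units of $m^*$, replace each $\sigma_{j,i}$ by its piecewise linear interpolant $\sigma_{j,i}^\nu$ on the grid $\{(k+\frac12)/\nu:|k|\le\nu^2\}$, extended by constants. These functions share a Lipschitz bound, and their derivatives are continuous at $0$. For fixed $\nu$, apply Lemma~\ref{lem:lln} level by level to the teacher and the modified student together. The normalised Gram matrices of their vectors and of their Jacobians converge as $N\to\infty$. The limits at each level are given by Gaussian expectations determined by the previous level.

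We check by induction on $j$ that, as $\nu\to\infty$, these limits tend to those of $m^*$. For the vectors this follows from the locally uniform convergence $\sigma_{j,i}^\nu\to\sigma_{j,i}$ and the common Lipschitz bound. For the Jacobians, by the continuity noted after Lemma~\ref{lem:lln}, it suffices to show that
\[
\E\big((\sigma_{j,i}^\nu)'-\sigma_{j,i}'\big)^2(\sqrt{s_\nu}Z)\to0\qquad\text{whenever }s_\nu\to Q_{j-1,i}.
\]
If $Q_{j-1,i}>0$, the derivatives converge boundedly almost everywhere and the Gaussian densities converge in $L^1$. If $Q_{j-1,i}=0$, then $\sigma_{j,i}$ is smooth and the derivatives converge boundedly and locally uniformly. The claim follows in both cases.

So for some fixed $\nu$ the limiting loss is below $\Delta_\alpha+\vep$. Each $\sigma_{j,i}^\nu$ is a constant plus a combination of $O(\nu^2)$ ReLUs. Skip connections are removed by carrying the input and the earlier units forward through $t=\max(t,0)-\max(-t,0)$. The resulting width is $O(N)$.
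\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Use~\eqref{eq:dual} with the weights $\alpha+k$ replaced by $1$, and with $\mathcal S$ chosen so that $\sum_{\tau\in\mathcal S}c_\tau^2\ge\Prob(H>\ell)-\vep/2$. Lemma~\ref{lem:key} bounds the last term by $\xi N^{\gamma+\eta+\ell\delta/4-\beta/(4\ell)}$, and the exponent is negative for small $\eta$. The claims about $m^*$ are in Lemma~\ref{lem:student}.
\end{proof}

\medskip\noindent\textbf{Proposition~\ref{prop:wide}} (wider students).

\begin{proof}
Since $y_\tau$ has bounded degree, Lemma~\ref{lem:trees} gives $\mathcal E(y_\tau-\bar y_\tau)\to0$.

(a) For a finite set $\mathcal S$ of trees, Lemmas~\ref{lem:trees} and~\ref{lem:student} give
\[
\mathcal E\Big(f-\sum_{\tau\in\mathcal S}c_\tau y_\tau\Big)\to\E[(\alpha+K)\mathbf 1\{\mathcal T\notin\mathcal S\}].
\]
This is below $\vep$ for a suitable $\mathcal S$. The sum is a polynomial of bounded degree, so one hidden layer of monomial units computes it with polynomial width.

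(b) Let $\tau$ be the tree in which the vertices at levels $1,\dots,\ell+1$ of one path have two children, and every other vertex above level $0$ has one. Then $H(\tau)=\ell+1$, $K(\tau)=\ell+2$ and $c_\tau\ne0$. The vector $g$ at level $2$ of that path has entries
\[
\sum_k(W_2)_{ik}\,\He_2\big((W_1x)_k\big)\,(W_2W_1x)_i .
\]
It is a linear function of $N^2$ units with two inputs each, all in the first hidden layer. Each of the other $\ell-1$ forks needs one layer of $N$ product units. So $m^*+c_\tau y_\tau$ has $\ell$ hidden layers and width at most $2N^2+LN\le3N^2$ for large $N$. Lemma~\ref{lem:key} gives $\mathcal E(m^*,\bar y_\tau)\to0$. The loss therefore tends to $\Delta_\alpha-(\alpha+\ell+2)c_\tau^2$.
\end{proof}

\medskip\noindent\textbf{Corollary~\ref{cor:he}} (standard ReLU teachers).

\begin{proof}
Here $\ph(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ and $\E K=\ph'(1)^L=1$. Write $Q_{j,-1}=\cos\theta_j$ with $\theta_j\in(0,\pi/2]$. The branching process is critical, so $\theta_j\to0$. Taylor expansion gives $\theta_{j+1}=\theta_j-\theta_j^2/(3\pi)+O(\theta_j^3)$, and hence $\theta_j\sim3\pi/j$. In particular $e_{\rm val}\le1-\cos\theta_L=O(L^{-2})$.

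For a tree grown from level $j$, let $R_j(u)$ be the expected sum, over its leaves, of $u$ raised to the number of forks on the leaf's path. Given a leaf below one child, the root is a fork exactly when another child is live. Hence
\[
R_j(u)=R_{j-1}(u)\Big(\ph'(Q_{j-1,-1})+u\big(1-\ph'(Q_{j-1,-1})\big)\Big),\qquad R_0=1 .
\]
So $R_L$ is the generating function of a sum $X$ of independent Bernoulli variables with means $\theta_j/\pi$, $0\le j<L$, and $\E X\sim3\ln L$. The expected number of leaves with more than $\ell$ forks on their path is $\Prob(X>\ell)$. Therefore
\[
\Prob(H>\ell)\le\Prob(X>\ell)\le e_{\rm grad}.
\]
The first claim follows from Chebyshev's inequality.

If $\ell\ge10\ln L$, then $\Prob(X>\ell)\le\exp(-\ell+(e-1)\E X)=O(L^{-4.8})$. Since $\ph''(s)=1/(\pi\sqrt{1-s^2})$, we have $a_k^2=O(k^{-5/2})$, so the offspring law has a finite moment of order $5/4$. The inequality of von Bahr and Esseen~\cite{vbe} states that $\E|\sum_iX_i|^p\le2\sum_i\E|X_i|^p$ for martingale differences and $1\le p\le2$. Applying it within each generation and then across generations gives $\E K^{5/4}=O(L)$. By H\"older's inequality,
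\[
e_{\rm grad}\le(\E K^{5/4})^{4/5}\,\Prob(H>\ell)^{1/5}=O(L^{0.8-0.96})\to0.\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Corollary~\ref{cor:centred}} (centred teachers).

\begin{proof}
Since $a_0=0$, every vertex is live. Since $\sigma$ is not linear, the process is supercritical. Displace each child by $1$ from its parent if the parent has at least two children, and by $0$ otherwise. Then $H$ is the largest position in generation $L$ of a branching random walk. The expected sum of $e^{\theta\cdot\text{position}}$ over the first generation is
\[
\Psi(\theta)=a_1^2+e^\theta\sum_{k\ge2}ka_k^2=(\E\sigma')^2+e^\theta\Var\sigma' .
\]
The Hammersley--Kingman--Biggins theorem~\cite{biggins} states that, for a supercritical walk with $\Psi$ finite, the largest position divided by $L$ converges to $\inf_{\theta>0}\theta^{-1}\ln\Psi(\theta)$ almost surely on survival. So $H/L\to v$, which proves the claim for $e_{\rm val}$.

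By the Kesten--Stigum theorem~\cite{ks}, the condition $\sum_ka_k^2k\ln k<\infty$ makes $K/\E K$ uniformly integrable as $L$ varies. Events of vanishing probability therefore still have vanishing probability after weighting by $K/\E K$. This proves the claim for $e_{\rm grad}$.

Finally,
\[
\theta^{-1}\ln\Psi(\theta)=1+\theta^{-1}\ln\big(\Var\sigma'+e^{-\theta}(\E\sigma')^2\big).
\]
This tends to $1$ as $\theta\to\infty$, and it is below $1$ for some $\theta$ exactly when $\Var\sigma'<1$.
\end{proof}

\end{document}
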